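# Anonymity versus Symmetry in Sampled Networks: A Threshold for Graphs without Near-Twins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symmetry protects a social network against seedless de-anonymization, because nodes in one automorphism orbit cannot be told apart. This paper studies the converse: must a network that resists de-anonymization be close to a symmetric one? We work in the edge-sampling model with fixed sampling rates, against an unbounded attacker who knows the underlying topology. A network on $n$ nodes is *$k$-anonymous* if no node can be matched with probability above $1/k$. It is *$d$-separated* if any two neighborhoods differ in at least $d$ nodes.

We prove that every $d$-separated, $k$-anonymous network with $k\ge C(n/d)\log^4 n$ is within $C(n/d)\log^2 n$ edge edits of a network whose orbits all have size at least $k$. For $d\ge k^\varepsilon$ and any fixed sampling rate below 1, the condition on $k$ is optimal up to logarithmic factors. We construct $d$-separated networks that are $k$-anonymous with $k=\Omega(n/(d\log n))$, and that keep almost $n$ orbits after any edit of a small constant fraction of their edges.

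## 1 INTRODUCTION

Removing the names from a social network does not protect its users, since an attacker may align it with a correlated network in which the names are known [16]. In the seedless form of this attack, two networks are sampled from one underlying network, and only their topology is available [18].

Miao, Wang, Fu and Lin [14] asked which structural features of an arbitrary network decide the outcome. They defined *de-anonymizability* as the best expected number of correctly matched nodes. They showed that it equals the number of automorphism orbits under full sampling, and is at most the number of orbits of either sample under partial sampling. Their guiding question was the exact quantitative relationship between the two notions.

Under partial sampling, their bound gives only one direction. Sampling might conceal identities in a network that has no symmetry at all. A literal converse cannot be expected, because deleting a few edges can destroy every automorphism while hardly changing the samples. The meaningful question is therefore: **is every anonymous network close to a symmetric one?** For a publisher, this asks whether sampling noise can replace expensive symmetrization methods [21, 23].

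We answer this question for per-node anonymity in $d$-separated networks. The answer changes near $k=n/d$. The attacker throughout is computationally unbounded and knows the underlying network up to isomorphism.

Our main contributions are:

(1) **Above the threshold, anonymity forces exact symmetry nearby** (Theorem 4.6). For fixed sampling rates, every $d$-separated, $k$-anonymous network with $k\ge C(n/d)\log^4n$ can be given orbits of size at least $k$ by editing $C(n/d)\log^2n$ pairs. No network model is assumed, and nothing is lost in $k$. When $d=\Omega(n)$, only $O(\log^2n)$ edits are needed.

(2) **Just below the threshold, anonymity can occur far from all symmetry** (Theorem 5.5). Fix a sampling rate below 1 and $\varepsilon>0$. For all large $k$ and all $d\ge k^\varepsilon$, there is a $d$-separated, $k$-anonymous network with $n=O(kd\log k)$ nodes. Reducing its number of orbits even to $(1-\varepsilon)n$ requires editing a constant fraction of its edges.

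Section 2 reviews related work, and Section 3 gives the definitions. Section 4 proves the converse, and Section 5 constructs the extremal networks. Section 6 concludes. Two supporting proofs appear in the technical report at the end.

## 2 RELATED WORK

### 2.1 De-anonymizability

Recovery thresholds are well understood for correlated Erdős–Rényi graphs [6, 18, 22]. Several impossibility proofs there construct automorphisms of the intersection graph [6, 9]. Vassaux [20] gave a model-independent sufficient condition for alignment in terms of *self-overlap*, a measure of approximate symmetry, with sharp consequences for sparse inhomogeneous random graphs. These results do not derive exact automorphisms from the failure of attacks.

### 2.2 Symmetry and Anonymization

The $k$-automorphism [23] and $k$-symmetry [21] methods modify a network until all its orbits are large. They and the orbit bound of [14] show that symmetry is sufficient for anonymity. We study when it is necessary.

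### 2.3 Approximate and Exact Symmetry

Erdős and Rényi [7] introduced the edit distance to a symmetric graph. Permutations that preserve most edges are studied in [2, 17]. Whether approximate symmetries can be corrected to exact ones is a stability question, with positive and negative results for group actions [4, 10, 12]. In our setting no group is given in advance.

Several tools are borrowed. Lemma 4.2 adapts Babai's random distinguishing sets [3]. The monotonicity of entropy increments is due to Kaimanovich and Vershik [11], and comparing these increments with displacement is familiar from random walks on groups [8]. Conditioning on a few random samples, as in Proposition 4.5, follows [15, 19]. Section 5 uses parity gadgets in the spirit of [5], and random Cayley expanders [1].

## 3 PRELIMINARY DEFINITION AND CONCEPT

### 3.1 De-anonymization Problem

Let $G=(V,E)$ be the underlying network, with $n\ge2$ nodes and $m$ edges. An *$s$-sample* of $E$ keeps each edge independently with probability $s$. The published network $G_1$ and the auxiliary network $G_2$ are independent samples at rates $s_1,s_2$, relabeled by independent uniform permutations $f_1,f_2$.

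An *attack* sees $G_1,G_2$ and outputs a permutation $\sigma$. It may be randomized and may depend on $G$. It *matches* $v\in V$ if $\sigma(f_1(v))=f_2(v)$.

### 3.2 De-anonymizability and Anonymity

**Definition 3.1.** The *de-anonymizability* $D(G)$ is the largest expected number of nodes matched by an attack. For a positive integer $k$, the network is *$k$-anonymous* if every attack matches every node with probability at most $1/k$.

Thus $D(G)$ is the quantity of [14], averaged over the samples, for the prior concentrated on the isomorphism class of $G$. A $k$-anonymous network has $D(G)\le n/k$. Random guessing shows that $k\le n$.

### 3.3 Symmetry

**Definition 3.2.** A network is *$k$-symmetric* if every automorphism orbit has at least $k$ nodes. It is *$d$-separated* if $|N(u)\triangle N(v)|\ge d$ for all distinct nodes $u,v$.

An *edit* adds or removes one edge. We write $\operatorname{orb}(G)$ for the number of orbits. The following is the orbit bound of [14], applied to the underlying network.

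**Proposition 3.3.** *A $k$-symmetric network is $k$-anonymous, and every network satisfies $D(G)\le\operatorname{orb}(G)$.*

*Proof.* Apply a uniform automorphism $\alpha$ to the first sample, and replace $f_1$ by $f_1\alpha^{-1}$. This preserves the joint distribution and leaves the attacker's input unchanged. The published copy of $v$ becomes $f_1(\alpha^{-1}v)$, where $\alpha^{-1}v$ is uniform on the orbit of $v$. So $v$ is matched with probability at most the reciprocal of its orbit size. □

Logarithms are natural unless marked. We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information. We use the Chernoff and Hoeffding bounds, and Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$. We also use McDiarmid's inequality [13]: if changing the $i$-th of several independent inputs changes $F$ by at most $c_i$, then $P(F\le\mathbb EF-x)\le\exp(-2x^2/\sum c_i^2)$.

## 4 ANONYMITY FORCES SYMMETRY IN SEPARATED GRAPHS

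Fix $s\in(0,1]$, let $s_1,s_2\ge s$, and put
$$p=s^2,\qquad L=\log n,\qquad h=(n/d)L^2.$$
Throughout this section, $G$ is $d$-separated and $k$-anonymous, with
$$k\ge C_0hL^2. \tag{1}$$
The letter $C$ denotes constants depending only on $s$. We will choose a large constant $C_1$, and then a much larger $C_0$. The constants $C$ depend on neither choice. Since $k\le n$, condition (1) gives $d\ge C_0L^4$. In particular, $n$ is large.

The proof studies a random walk whose steps are the errors of an attack. Separation bounds the entropy of the walk. If the steps kept moving the edge set, anonymity would force the entropy past this bound.

### 4.1 Probability Distribution of the Matching Error

Draw an $s$-sample $S$ of $E$, and then a uniform permutation $\pi$ subject to $S\subseteq\pi E$. Let $\nu_0$ be the law of $\pi$, and let $\nu=\nu_0*\nu_0$. Let $g,g_1,g_2,\dots$ be independent with law $\nu$, and put $w_j=g_1\cdots g_j$.

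**Proposition 4.1.**

(a) *The permutations $g$ and $g^{-1}$ have the same law.*

(b) *The matrix $T_{uv}=P(gu=v)$ is positive semidefinite, its entries are at most $1/k$, and $\operatorname{tr}T\le D(G)$.*

(c) *Each $w_j$ can be coupled with a $p^j$-sample of $E$ that is contained in $w_jE$.*

*Proof.* (a) We have
$$\nu_0(\pi)=\sum_{S\subseteq E\cap\pi E}\frac{s^{|S|}(1-s)^{m-|S|}}{|\{\tau:S\subseteq\tau E\}|}.$$
The substitution $S\mapsto\pi^{-1}S$ gives $\nu_0(\pi)=\nu_0(\pi^{-1})$. The same then holds for $\nu$.

(b) The matrix $T$ is the square of the symmetric matrix associated with $\nu_0$. Consider the attack that thins both samples to rate $s$, maps each into $G$ by a uniform bijective homomorphism, and matches nodes with equal images. Its error permutation has law $\nu$. Hence $T_{vv}\le1/k$ and $\operatorname{tr}T\le D(G)$. Finally, $T_{uv}\le\sqrt{T_{uu}T_{vv}}$.

(c) Suppose $S'\subseteq wE$ is an $\alpha$-sample of $E$, and draw $(S,\pi)$ independently as above. Since $w^{-1}S'\subseteq E$, the set $S'\cap wS$ is an $\alpha s$-sample of $E$. It lies in $w\pi E$. Apply this step $2j$ times. □

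For unordered pairs of nodes $e,e'$, let $P_{ee'}=P(ge=e')$. This matrix is symmetric and stochastic, and
$$P_{ee'}\le 2/k. \tag{2}$$

Separation is used only through the next lemma, which is proved in the technical report.

**Lemma 4.2.** *Every random permutation $w$ satisfies*
$$\mathrm H(w)\le Ch+\frac{CL}{d}\,\mathbb E|wE\triangle E|.$$

### 4.2 The Candidate Network

For a set $X$ of pairs, let $\Delta(X)=\mathbb E|gX\triangle X|$. Choose $E^*$ to minimize
$$\Delta(X)+|X\triangle E|,$$
and put $\Delta^*=\Delta(E^*)$. We will show that $G^*=(V,E^*)$ is $k$-symmetric.

**Proposition 4.3.** *We have $\Delta^*+|E^*\triangle E|\le Ch$. Moreover, for every pair $e$, the pairs $e$ and $ge$ are both inside or both outside $E^*$ with probability at least $1/4$.*

*Proof.* Let $R=E\setminus gE$. By Proposition 4.1(c), $P(R=F)\le(1-p)^{|F|}$ for each $F$. Therefore
$$\mathrm H(g)\ge\mathrm H(R)\ge p\,\mathbb E|R|=p\Delta(E)/2.$$
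Lemma 4.2 and $d\ge C_0L^4$ now give $\Delta(E)\le Ch$. The first claim follows by comparing $E^*$ with $E$.

Let $u$ be the probability that exactly one of $e,ge$ lies in $E^*$. Toggling $e$ changes $\Delta$ by $2(1-P_{ee}-u)-2u\le2-4u$, and increases the distance to $E$ by at most 1. Minimality gives $u\le3/4$. □

### 4.3 Displacement and Information

In this subsection, suppose that $\Delta^*>1/n$. Put
$$t=\lceil C_1hL^2/\Delta^*\rceil,\qquad W=w_tE^*,\qquad \Theta=(g_1,g_2,g_3),\qquad \gamma=p^4/20.$$
Then $t\ge4$ and $t\Delta^*\le2C_1hL^2$. By (1), for $C_0$ large enough,
$$\zeta:=\frac2k\big(t\Delta^*+|E^*\triangle E|\big)\le\gamma/8.$$

A product $w$ of at most $t$ steps satisfies $\mathbb E|wE^*\triangle E^*|\le t\Delta^*$, by the triangle inequality. If $g$ is independent of $w$, then (2) gives, for every fixed pair $e$,
$$P(e\in gwE^*\triangle gE)=P(g^{-1}e\in wE^*\triangle E)\le\zeta. \tag{3}$$
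In other words, the first step nearly decides the fate of any prescribed pair.

Define the set of edges that the first three steps remove persistently:
$$Z=\{e\in E:P(e\in W\mid\Theta)\le\gamma\}.$$

**Proposition 4.4.** $\mathbb E|Z|\ge\Delta^*/128$.

*Proof.* Let $O=\{e:P(e\in g_4\cdots g_tE^*)\le\gamma\}$. Then $Z=E\cap w_3O$, so
$$\mathbb E|Z|\ge\sum_{e_1\in E^*,\ e_2\notin E^*}\Big(\sum_{e_0\in E}P_{e_0e_1}\Big)P_{e_1e_2}\Big(\sum_{e_3\in O}P_{e_2e_3}\Big).$$
By Proposition 4.3 and (2), the first inner sum is at least $1/4-\zeta\ge1/8$.

Each pair outside both $E^*$ and $O$ contributes more than $\gamma$ to $\mathbb E|g_4\cdots g_tE^*\triangle E^*|$. So there are at most $t\Delta^*/\gamma$ such pairs, and the second inner sum is at least $1/4-\zeta/\gamma\ge1/8$. The middle factors add up to $\Delta^*/2$. □

The key step is that persistent removals leave information in $W$.

**Proposition 4.5.** *With $\iota=\mathrm I(\Theta;W)$, we have $\mathbb E|Z|\le CL^2\iota+4n^{-3}$.*

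*Proof.* **Step 1: a nonempty $Z$ is noticeable.** By Proposition 4.1(c) and (3), each $e\in E$ satisfies $P(e\in W)\ge p-\zeta\ge p/2$. If $e\in Z$, its conditional probability given $\Theta$ is at most $\gamma\le p/4$. Pinsker's inequality gives
$$P(Z\ne\emptyset)\le C\iota. \tag{4}$$

Fix a power of two $j$, let $\mathcal A=\{j\le|Z|<2j\}$, and suppose that $P(\mathcal A)\ge n^{-5}$. A subscript $\mathcal A$ denotes conditioning on this event. Since $\Theta$ determines $\mathcal A$, we have $\mathrm I_{\mathcal A}(\Theta;W)\le\iota/P(\mathcal A)$. Put
$$r=\Big\lfloor\frac{\iota}{\gamma^2P(\mathcal A)}\Big\rfloor+1.$$

**Step 2: a few samples predict many missing edges.** On $\mathcal A$, draw $x_1,\dots,x_r$ independently and uniformly from $Z$, using fresh randomness. By data processing and the chain rule, there is an index $i\le r$ such that
$$\mathrm I_{\mathcal A}(x_i;W\mid Y)\le\gamma^2,\qquad Y=(x_1,\dots,x_{i-1}).$$
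Let $q_Y(e)=P_{\mathcal A}(e\in W\mid Y)$. By the definition of $Z$, we have $P_{\mathcal A}(x_i\in W)\le\gamma$. If $x_i$ and $W$ were independent given $Y$, this probability would be $\mathbb E_{\mathcal A}\,q_Y(x_i)$. Pinsker's inequality therefore gives $\mathbb E_{\mathcal A}\,q_Y(x_i)\le2\gamma$.

Let $F=\{e\in E:q_Y(e)\le4\gamma\}$. Markov's inequality gives $P_{\mathcal A}(x_i\in F)\ge1/2$. Given $(\Theta,Y)$, the pair $x_i$ is uniform on a set of size at least $j$. Hence
$$\mathbb E_{\mathcal A}|F|\ge j/2,\qquad \mathbb E_{\mathcal A}|F\cap W|\le4\gamma\,\mathbb E_{\mathcal A}|F|. \tag{5}$$

**Step 3: sampling prevents such a prediction.** Let $S\subseteq w_4E$ be a $p^4$-sample of $E$, as in Proposition 4.1(c). For a fixed set $F_0\subseteq E$,
$$\mathbb E\exp\big(\tfrac{p^4}{2}|F_0|-|F_0\cap S|\big)=\Big(\mathrm e^{p^4/2}\big(1-p^4(1-\mathrm e^{-1})\big)\Big)^{|F_0|}\le1.$$
The set $F$ is a function of $Y$, so it takes at most $n^{2r}$ values. Summing over these values gives
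$$\mathbb E_{\mathcal A}\exp\big(\tfrac{p^4}{2}|F|-|F\cap S|\big)\le n^{2r+5}.$$
By Jensen's inequality,
$$\mathbb E_{\mathcal A}|F\cap w_4E|\ge\tfrac{p^4}{2}\,\mathbb E_{\mathcal A}|F|-(2r+5)L.$$
The steps $g_4,\dots,g_t$ are independent of $(\Theta,Y)$. Applying (3) to $w_3^{-1}e$ for each $e\in F$ yields
$$\mathbb E_{\mathcal A}|F\cap W|\ge\big(\tfrac{p^4}{2}-\zeta\big)\mathbb E_{\mathcal A}|F|-(2r+5)L. \tag{6}$$

**Step 4: summation.** We have $p^4/2-\zeta-4\gamma\ge p^4/4$, so (5) and (6) imply $j\le CrL$. With (4), this gives
$$2jP(\mathcal A)\le CL\big(\iota+P(\mathcal A)\big)\le CL\iota.$$
There are $O(L)$ powers of two $j\le n^2$. Those with $P(\mathcal A)<n^{-5}$ contribute at most $4n^{-3}$ to $\mathbb E|Z|$. □

### 4.4 Main Result

**Theorem 4.6.** *For every $s\in(0,1]$ there is a constant $C$ with the following property. Let $G$ be a $d$-separated network on $n$ nodes that is $k$-anonymous at rates $s_1,s_2\ge s$, where*
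$$k\ge C\,\frac nd\log^4n.$$
*Then at most $C(n/d)\log^2n$ edits turn $G$ into a $k$-symmetric network $G^*$. Moreover, $\operatorname{orb}(G^*)\le D(G)+1/2$.*

*Proof.* Proposition 4.3 bounds the number of edits. We first show that $\Delta^*\le1/n$. Suppose otherwise, and use the notation of Section 4.3.

The increments $\mathrm H(w_j)-\mathrm H(w_{j-1})=\mathrm I(g_1;w_j)$ are non-increasing, by data processing. Hence
$$\iota\le\mathrm I(\Theta;w_t)=\mathrm H(w_t)-\mathrm H(w_{t-3})\le3\mathrm H(w_t)/t.$$
Also $\mathbb E|w_tE\triangle E|\le t\Delta^*+2|E^*\triangle E|$. Lemma 4.2 now gives
$$\iota\le\frac{Ch}{t}+\frac{CL\Delta^*}{d}\le\frac{C\Delta^*}{L^2}\Big(\frac1{C_1}+\frac1{C_0}\Big).$$
By Propositions 4.4 and 4.5,
$$\frac{\Delta^*}{128}\le C\Delta^*\Big(\frac1{C_1}+\frac1{C_0}\Big)+4n^{-3}.$$
For $C_1$ and $C_0$ large, this forces $\Delta^*\le1024n^{-3}<1/n$, a contradiction.

Whenever $gE^*\ne E^*$, the two sets differ in at least two pairs. So $g$ is an automorphism of $G^*$ with probability at least $1-1/(2n)$. For a node $v$ in an orbit $\mathcal O$ of $G^*$, Proposition 4.1(b) gives
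$$1-\frac1{2n}\le P(gv\in\mathcal O)\le\frac{|\mathcal O|}{k}.$$
Thus $|\mathcal O|\ge k-1/2$, and so $|\mathcal O|\ge k$.

Finally, the normalized indicator vectors of the orbits are orthonormal, and $T$ is positive semidefinite. Therefore
$$D(G)\ge\operatorname{tr}T\ge\sum_{\mathcal O}\frac{\mathbf 1_{\mathcal O}^{\top}T\,\mathbf 1_{\mathcal O}}{|\mathcal O|}\ge\Big(1-\frac1{2n}\Big)\operatorname{orb}(G^*)\ge\operatorname{orb}(G^*)-\frac12.\qquad\square$$

## 5 A CASE STUDY: ANONYMITY FAR FROM SYMMETRY

We now show that Theorem 4.6 fails when $k$ is smaller by logarithmic factors. Notation in this section is local.

The network consists of $K$ cells arranged cyclically, and each cell carries a bit. Flipping this bit requires shifting many *pieces* in the cell. A unit shift of a piece breaks only one edge, so sampling can hide the bit. Repeated shifts accumulate errors, however, so an exact automorphism cannot flip most of the bits. We connect the cells so that every nontrivial rotation has a power that flips all of them.

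### 5.1 Construction

Fix $s,\varepsilon\in(0,1)$, and put $\eta=1-s$ and $r=\lceil64/(\eta\varepsilon)\rceil$. Let $k$ be large and $d\ge k^\varepsilon$. Implied constants depend only on $s$ and $\varepsilon$. Choose:

- $K$, the least power of two that is at least $2k$;
- $\ell=b^2$, the least square that is at least $16\log_2K/(\eta r)$;
- $z=\lceil10\sqrt{\log K}\rceil$, so that $z=\Theta(b)$;
- $q$, the least integer that is at least $2\sqrt d$ and coprime to 6.

For large $k$, we have $2^\ell\le K^{\varepsilon/2}\le q$. The numbers $(q_1,q_2,q_3,q_4)=(q,q+2,q+4,q+6)$ are odd and pairwise coprime. Put $N=2q_1q_2q_3q_4$.

**Lemma 5.1.** *There is $\delta=\delta(s)>0$ such that the following exist for large $k$.*

(a) *A linear code $A\le\mathbb F_2^\ell$ of minimum distance at least $\delta\ell$, and a linear map $\varphi:A\to\mathbb F_2$, with this property. If $J\subseteq[\ell]$ contains each coordinate independently with probability $\eta$, then with probability at least $1-2^{-\eta\ell/8}$ some $a\in A$ supported in $J$ has $\varphi(a)=1$.*

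(b) *Integers $g_{\alpha\alpha'}\in[1,K-1]$, for $\alpha,\alpha'\in[z]$, with this property. If a function $f$ on $\mathbb Z_K$ satisfies $f(u)=f(u+g_{\alpha\alpha'})$ for all but a fraction $\lambda$ of the triples $(u,\alpha,\alpha')$, then $f$ is constant outside a fraction $2\lambda$ of $\mathbb Z_K$.*

*Proof.* (a) Choose $\lfloor\eta\ell/4\rfloor$ uniform parity checks to define $A$, and one more uniform row to define $\varphi$. The required $a$ exists if these rows are linearly independent on $J$. Averaged over $J$, the probability of dependence is at most
$$2^{\eta\ell/4+1}\,\mathbb E2^{-|J|}=2^{\eta\ell/4+1}(1-\eta/2)^\ell\le2^{1-\eta\ell/4}.$$
By Markov's inequality, the stated property fails with probability at most $2^{1-\eta\ell/8}$. Let $\delta<1/2$ have binary entropy $\eta/8$. A union bound shows that the distance condition fails with probability at most $2^{1-\eta\ell/8}$ as well.

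(b) Choose the $g_{\alpha\alpha'}$ uniformly in $\mathbb Z_K$. By Hoeffding's inequality, with probability at least $1-K\mathrm e^{-z^2/8}-z^2/K>0$, none is zero and every nontrivial character has average real part at most $1/2$ on them. A random step then starts in a given set of density $\mu$ and leaves it with probability at least $\mu(1-\mu)/2$. Sum this over the level sets of $f$. □

**Nodes.** A *scaffold* with abelian group $\Lambda$ is a set $\Lambda\times[w]$, on which $\Lambda$ acts by translating the first coordinate. A *part* of a scaffold is a union of orbits. There are $K$ identical cells, numbered $u=0,\dots,K-1$. Each contains the following.

- A *hub* scaffold with group $\mathbb F_2^r$. It has $z$ out-parts and $z$ in-parts, each with $q^2$ orbits.
- *Code* scaffolds $Q_1,\dots,Q_r$ with group $A$. Each has $b$ parts with $\lceil q^2/|A|\rceil$ orbits each.
- A *piece* for each $(j,i)\in[r]\times[\ell]$. It consists of four scaffolds $T_\rho=\mathbb Z_{q_\rho}\times[q]$ and two *rings*, $X=\mathbb Z_{2q_1q_2}$ and $Y=\mathbb Z_{q_3q_4}$.

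Corresponding scaffolds in different cells have the same *type*. The hub node $(\omega,l)$ in cell $u$ has *position*
$$u+K(\omega_1+\dots+\omega_r)\in\mathbb Z_{2K}.$$

**Edges.** All random bits below are fair and independent, except that every cell uses the same bits.

1. Inside a scaffold, each $\Lambda$-orbit of pairs is included according to one random bit.
2. The ring $X$ is linked to $T_1,T_2$, and $Y$ to $T_3,T_4$. A ring node $x$ is adjacent to $(y,l)\in T_\rho$ according to a random bit indexed by $(\rho,\ l,\ x-y\bmod q_\rho)$.
3. In piece $(j,i)$, a node $x\in X$ is adjacent to $(a,l)$ in part $\lceil i/b\rceil$ of $Q_j$ if $x\equiv a_i\pmod2$.
4. A hub node $(\omega,l)$ is adjacent to $(a,l')\in Q_j$ if $\omega_j=\varphi(a)$.
5. In each piece, identify $X\times Y$ with $\mathbb Z_N$ by the Chinese remainder theorem. The pairs in the *segment* $\{0,\dots,N/2-1\}$ are edges.
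6. A hub node in out-part $\alpha$ is adjacent to a hub node in in-part $\alpha'$ if the second position minus the first is $g_{\alpha\alpha'}$ modulo $2K$.

Only rule 6 joins different cells. The resulting network $G$ has $n=\Theta(K\ell q^2)$ nodes and $m=\Theta(K\ell q^4)$ edges. All but a fraction $O(1/b)$ of its nodes lie in pieces.

A map $\pi$ *mismatches* a pair if exactly one of that pair and its image is an edge. A *shift* of a scaffold is a translation followed by the identification with a scaffold of the same type, possibly itself. The next lemma is proved in the technical report.

**Lemma 5.2.** *Fix $\beta\in(0,1/2)$. For $k$ large enough, the random bits can be chosen so that:*

(a) *If a ring is linked to $T_\rho$, each of its nodes has at least $q^2/4$ neighbors there. Two of its nodes that differ modulo $q_\rho$ have neighborhoods in $T_\rho$ differing in at least $q^2/4$ nodes.*

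(b) *The network is $d$-separated.*

(c) *If an injection from a scaffold $R$ into $V$ mismatches fewer than $\beta|R|^2/16$ pairs in $R$, then it agrees with a shift on at least $(1-\beta)|R|$ nodes.*

### 5.2 Anonymity

**Proposition 5.3.** *The network $G$ is $k$-anonymous for $s_1=s$ and every $s_2$.*

*Proof.* Choose $\theta$ uniformly from $\{0,\dots,K-1\}$. Independently in each cell $u$, choose $a_{u,1},\dots,a_{u,r}\in A$ uniformly subject to
$$\sum_j\varphi(a_{u,j})=\mathbb 1\{u+\theta\ge K\}\quad\text{in }\mathbb F_2. \tag{7}$$
For the piece $P=(u,j,i)$, let $x_P=(a_{u,j})_i\in\{0,1\}$. Obtain $G^x$ from $G$ by replacing the segment of each piece with $\{x_P,\dots,x_P+N/2-1\}$.

There is an isomorphism from $G^x$ to $G$ that sends cell $u$ to cell $u+\theta$ modulo $K$. It translates $Q_j$ by $a_{u,j}$ and the hub by $(\varphi(a_{u,j}))_j$. It subtracts $x_P$ from all ring and group coordinates in piece $P$. Rules 1–4 are preserved, and the segments return to their standard place. By (7), every position increases by $\theta$, so rule 6 is preserved too.

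A labeled sample of $G^x$ depends on $x_P$ through a single edge, namely pair $0$ if $x_P=0$ and pair $N/2$ if $x_P=1$. So each $x_P$ is revealed with probability $s$, and is otherwise erased.

Call a cell *hidden* if, for some $j$, its erased coordinates support a codeword $a$ with $\varphi(a)=1$. Adding $a$ to $a_{u,j}$ changes the left side of (7) and preserves all revealed bits. Given the erasure pattern, the revealed bits of a hidden cell therefore have a law that does not depend on $\theta$. All cells are hidden except with probability $K2^{-\eta\ell r/8}\le1/K$. Hence $\theta$ can be guessed from the labeled sample with probability at most $2/K$.

Now take an attack and a node $v$ in cell $u$ of $G$. Relabel the sample of $G^x$ at random, generate an auxiliary network from $G$, and run the attack. Its input has the correct distribution. If it matches $v$, it has located a node in cell $u-\theta$ of $G^x$, which reveals $\theta$. So it matches $v$ with probability at most $2/K\le1/k$. □

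### 5.3 Distance from Symmetry

Take $c>0$ small, apply Lemma 5.2 with $\beta=\sqrt c$, and take $k$ large in terms of $c$. Below, $o(1)$ denotes a quantity tending to 0 with $c$, uniformly in $k$, $d$ and the permutations considered. "Almost all" means all but a fraction $o(1)$. A *link* is the set of all pairs between two sets joined by one of rules 2–6.

**Proposition 5.4.** *Let $\pi$ be a permutation that mismatches at most $2cm$ pairs. There is $\theta(\pi)\in\mathbb Z_{2K}$ such that:*

(a) *Almost all hub nodes are mapped to hub nodes, with position increased by $\theta(\pi)$.*

(b) *Almost all pieces $P=(u,j,i)$ are regular in the following sense. There is an integer $t_P(\pi)$, with $|t_P(\pi)|<N/4$, such that $\pi$ maps almost all nodes of $P$ into piece $(u+\theta(\pi)\bmod K,\ j,\ i)$ by adding $t_P(\pi)$ to their ring or group coordinate.*

(c) *If $\theta(\pi)=K$, then at least a fraction $\delta/r-o(1)$ of all pieces are regular with $t_P(\pi)$ odd.*

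*Proof.* The hubs, the code scaffolds and the scaffolds in pieces form three families. Each contains $\Theta(m)$ internal pairs, and its members have sizes of the same order. The same is true of each family of links. By Lemma 5.2(c) and Markov's inequality, almost all scaffolds in each family are *tame*, meaning that $\pi$ agrees with a shift outside a fraction $\beta$ of their nodes. Likewise, almost all parts have a fraction $o(1)$ of exceptional nodes, and almost all links have a fraction $o(1)$ of mismatched pairs. Distinct tame scaffolds have distinct targets, since $\beta<1/2$.

**Hubs.** The shift of a tame hub in cell $u$ increases all its positions by the same amount $\theta_u$. Consider a link of rule 6 between tame hubs, with few exceptional nodes and few mismatches. If $\theta_u\ne\theta_{u+g_{\alpha\alpha'}}$, almost all its edges would become non-edges. So equality holds for almost all triples $(u,\alpha,\alpha')$, and Lemma 5.1(b) gives (a).

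**Codes.** In almost all cells $u$, we have $\theta_u=\theta(\pi)$, the hub and all $Q_j$ are tame, and the links of rule 4 have few mismatches. Half the pairs in each such link are edges. So $Q_j$ goes to the same cell as the hub. Let $\omega_u$ and $a_{u,j}$ be their translations. We must have
$$(\omega_u)_j=\varphi(a_{u,j}), \tag{8}$$
since otherwise almost every pair in the link is mismatched.

**Pieces.** Almost all pieces $(u,j,i)$ lie in such a cell, have four tame scaffolds, are linked to a part of $Q_j$ with few exceptional nodes, and have $o(q^4)$ mismatches in their links. Fix such a piece, and let $t_\rho$ be the translation of $T_\rho$.

For almost all $x\in X$, Lemma 5.2(a) shows that $\pi(x)$ has neighbors in the targets of both $T_1$ and $T_2$. So these targets lie in one piece, and $\pi(x)$ lies in the ring $X$ of that piece. The separation in Lemma 5.2(a) then gives $\pi(x)\equiv x+t_\rho\pmod{q_\rho}$ for $\rho=1,2$.

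An even $x$ is adjacent to at least half of the linked part of $Q_j$. Hence the target piece lies in the same cell as the target of $Q_j$. Rule 3 gives $\pi(x)\equiv x+(a_{u,j})_i\pmod2$ for almost all $x$.

Similarly, almost all of $Y$ goes to one corresponding ring, with residues shifted by $t_3,t_4$. This ring lies in the same target piece, because half of $X\times Y$ consists of edges.

By the Chinese remainder theorem, these five shifts come from one integer $t$ with $|t|\le N/2$. Adding $t$ mismatches exactly $2|t|$ pairs of $X\times Y$. Thus $|t|=o(N)$, which proves (b). We have also shown that $t\equiv(a_{u,j})_i\pmod2$.

If $\theta(\pi)=K$, then $\omega_u$ has odd weight for almost all $u$. By (8), some $a_{u,j}$ is nonzero, and so has at least $\delta\ell$ nonzero coordinates. This proves (c). □

**Theorem 5.5.** *For all $s,\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. For every integer $k\ge C$ and every $d\ge k^\varepsilon$, there is a $d$-separated network $G$ with $n\le Ckd\log k$ nodes and $m\le Cnd$ edges such that:*

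1. *$G$ is $k$-anonymous for $s_1=s$ and every $s_2$. In particular, $D(G)\le Cd\log k$.*
2. *Every network obtained from $G$ by at most $cm$ edits has more than $(1-\varepsilon)n$ orbits.*

*Proof.* Only the second claim remains. Let $G'$ be such a network, and let $\Gamma=\operatorname{Aut}(G')$. Each element of $\Gamma$ mismatches at most $2cm$ pairs of $G$, so Proposition 5.4 applies to all of them. By part (a), $\theta:\Gamma\to\mathbb Z_{2K}$ is a homomorphism. Consider the subgroup $\Sigma=\theta^{-1}(\{0,K\})$.

Fix a piece $P$. Call $\sigma\in\Sigma$ *good* if $P$ is regular for $\sigma$, and let $\lambda_P$ be the fraction of elements that are not good. Suppose $\pi$, $\sigma$ and $\pi\sigma$ are all good. Comparing their actions on the two rings gives
$$t_P(\pi\sigma)=t_P(\pi)+t_P(\sigma) \tag{9}$$
modulo $N$. Each term has absolute value below $N/4$, so (9) holds in the integers.

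If good elements exist, choose a good $\pi$ with $|t_P(\pi)|$ maximal. Assume $t_P(\pi)\ge0$, the other case being symmetric. Suppose that $\sigma$, $\pi\sigma$ and $\pi^{-1}\sigma$ are good. Then (9) and maximality give
$$t_P(\sigma)=t_P(\pi\sigma)-t_P(\pi)\le0,\qquad t_P(\sigma)=t_P(\pi)+t_P(\pi^{-1}\sigma)\ge0.$$
So at least a fraction $1-3\lambda_P$ of $\Sigma$ is good with $t_P=0$. The average of $\lambda_P$ over the pieces is $o(1)$. For a uniform $\sigma\in\Sigma$ and a uniform piece $P$, it follows that
$$\Pr\big(P\text{ is regular for }\sigma\text{ and }t_P(\sigma)=0\big)=1-o(1). \tag{10}$$

If $K\in\theta(\Gamma)$, then half the elements of $\Sigma$ have $\theta=K$. Proposition 5.4(c) then contradicts (10) for small $c$. Since $2K$ is a power of two, every nontrivial subgroup of $\mathbb Z_{2K}$ contains $K$. Hence $\theta(\Gamma)=\{0\}$ and $\Sigma=\Gamma$.

Almost all nodes lie in pieces, so (10) says that a uniform element of $\Gamma$ fixes $(1-o(1))n$ nodes on average. By Burnside's lemma, this average is $\operatorname{orb}(G')$. □

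## 6 CONCLUSIONS

For $d$-separated networks at fixed sampling rates, the role of symmetry changes near the anonymity level $n/d$. Above $C(n/d)\log^4n$, sampling can replace at most $C(n/d)\log^2n$ edits of exact symmetrization. At a level of order $n/(d\log n)$, for polynomially large $d$ and a sampling rate below 1, it can protect every node of a network that is far from having any substantial symmetry.

Theorem 4.6 requires separation and a guarantee for every node. We have not proved a version that assumes only that $D(G)$ is small, and we do not give an efficient way to find $G^*$. The logarithmic gap between the two theorems also remains open.

## TECHNICAL REPORT

### 1 PROOF OF LEMMA 4.2

Independently of $w$, choose $U\subseteq V$ by including each node with probability $\rho=200L/d\le1$. Given $U$ and the restriction $w|_U$, guess that $w(v)$ is the unique node $u$ with
$$|(wN(v)\triangle N(u))\cap wU|<\rho d/2.$$
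This test uses only the given data. If there is no unique such node, guess arbitrarily.

Fix $w$, and call $v$ *light* if $|wN(v)\triangle N(wv)|\le d/4$. For a light node, the count above is binomial, with mean at most $\rho d/4=50L$ when $u=wv$. By separation, its mean is at least $3\rho d/4=150L$ for every other $u$. By Chernoff bounds, each test errs with probability at most $n^{-8}$. So the expected number of wrong guesses at light nodes is at most 1.

We have $\sum_v|wN(v)\triangle N(wv)|=2|wE\triangle E|$. Hence at most $8|wE\triangle E|/d$ nodes are not light.

Given $U$, the permutation is determined by $w|_U$, the number of wrong guesses, and the list of wrongly guessed nodes with their images. Therefore
$$\mathrm H(w)=\mathrm H(w\mid U)\le\rho nL+\log(n+1)+2L\Big(1+\frac8d\,\mathbb E|wE\triangle E|\Big).$$
Since $\rho nL=200h$ and $h\ge L^2$, the lemma follows. □

### 2 PROOF OF LEMMA 5.2

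Every scaffold has at least $q^2$ nodes and a group of order at most $2q$. Also $\log n=O(\log q)$. We show that each property holds with probability tending to 1.

**(a)** Each count has mean $qq_\rho/2\ge q^2/2$. It depends on $qq_\rho$ bits, each of which changes it by at most 2. McDiarmid's inequality bounds each failure probability by $\exp(-\Omega(q^2))$, and a union bound applies.

From now on, fix the bits of rule 2. Only the pairs inside scaffolds remain random.

**(b)** Let $v$ lie in a scaffold $R$, and let $v'\ne v$ be any node. Consider the nodes $y\in R$ outside the $\Lambda$-orbit of $v$, and also outside that of $v'$ if $v'\in R$. For each such $y$, exactly one of $\{v,y\}$ and $\{v',y\}$ is an edge with probability $1/2$. Each bit affects at most two of these events. So the two neighborhoods differ in at least $|R|/4$ nodes, except with probability $\exp(-\Omega(q^2))$.

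Nodes in different rings are separated by their neighbors in the $T_\rho$, by (a). Two nodes in the same ring either differ modulo a relevant $q_\rho$, so that (a) applies, or lie in $X$ and have opposite parity. In the second case they have complementary neighborhoods in a part of size at least $q^2$. All these bounds are at least $q^2/4\ge d$.

**(c)** Fix $R=\Lambda\times[w]$ and an injection $\pi:R\to V$ that agrees with every shift on fewer than $(1-\beta)|R|$ nodes. We discard two kinds of ordered pairs $(x,y)$ in $R$.

First, discard a pair if its image lies inside a scaffold and is governed by the same random bit. In this case, either one shift agrees with $\pi$ on both $x$ and $y$, or $\pi(x)$ has the same second coordinate as $y$. At most one shift agrees with $\pi$ on a given node. So there are at most $(1-\beta)|R|^2+|\Lambda||R|$ such ordered pairs.

Second, discard a pair if its image lies inside a scaffold containing fewer than $\beta|R|/4$ nodes of $\pi(R)$. There are at most $\beta|R|^2/4$ such ordered pairs.

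For large $q$, at least $\beta|R|^2/4$ unordered pairs of distinct nodes remain. Each is mismatched with probability $1/2$, because its own bit is independent of the status of its image.

The images of remaining pairs lie inside at most $4/\beta$ scaffolds, or are not random. A single bit therefore affects at most $2q(1+4/\beta)\le10q/\beta$ remaining pairs. The sum of these influences over all bits is at most $|R|^2$. By McDiarmid's inequality, the probability of fewer than $\beta|R|^2/16$ mismatches is at most
$$\exp\Big(-\frac{\beta^3|R|^2}{1280\,q}\Big)\le\exp\Big(-\frac{\beta^3q\,|R|}{1280}\Big).$$
There are at most $n$ scaffolds, and at most $n^{|R|}$ injections from each. Since $\log n=O(\log q)$, a union bound completes the proof. □
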